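# The Cost of Inexact Evaluations in Splitting Algorithms for Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the inclusion $0\in Mz+Fz$ in a real Hilbert space, where $M$ is maximally monotone with a known resolvent and $F$ is monotone and Lipschitzian. The operator $F$ can be evaluated only up to a uniform error $\delta$, at cost $\delta^{-\gamma}$. The error is either arbitrary ($\theta=0$) or Lipschitzian with constant $\delta^\theta$ ($0<\theta\le1$). We prove that the least dimension-free worst-case cost of reaching a residual $\varepsilon$ is $\varepsilon^{-\alpha+o(1)}$, where
$$\alpha=\max\Big\{1,\ 1+\frac{\gamma-\theta}{2-\theta},\ \gamma\Big\}.$$
A deterministic splitting algorithm attains this exponent, and the lower bound holds in $\ell^2$ even for randomized methods. Methods whose tolerances have a bounded sum need the larger exponent $1+\gamma$. For arbitrary errors, $\varepsilon^{-1-o(1)}$ evaluations suffice, and the $k$th most accurate one needs only the tolerance $\varepsilon^{1+o(1)}\sqrt k$. We apply the results to coupled primal-dual systems with cocoercive couplings, where arbitrary errors in the resolvents are also allowed.

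**Keywords** monotone inclusion · operator splitting · inexact evaluation · multilevel method · oracle complexity · coupled system

**Mathematics Subject Classification** 47H05 · 49M27 · 65Y20 · 90C25

## 1 Introduction

In applications of monotone inclusions to partial differential equations, games and signal recovery, an operator is often evaluated through a discretization, a truncated expansion or an inner solver. The theory of splitting methods has therefore allowed for errors from the start. The proximal point algorithm converges when its errors are summable [1]. So do the forward-backward and Douglas–Rachford algorithms [2] and primal-dual methods for composite inclusions [3].

A second kind of inexactness appears in the coupled systems of Attouch, Briceño-Arias and Combettes [4] and in their primal-dual extension by Vũ [5]. There, a coupling operator is replaced at each iteration by an approximation, which need not be monotone. The difference between the two is Lipschitzian, and the Lipschitz constants are summable. Algorithm 3.1 of [5] admits both kinds of errors.

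These results guarantee convergence, but they do not say how much accuracy is needed. A residual $\varepsilon$ requires of the order of $1/\varepsilon$ evaluations even without errors [6]. If accuracy $\delta$ costs $\delta^{-\gamma}$, summability therefore forces a total cost of order at least $\varepsilon^{-1-\gamma}$.

In convex minimization, tolerance schedules for given iterations were optimized in [7–9], and multilevel Monte Carlo gradient estimators were studied in [10]. The closest result is due to Paing and Jacot [11]: for $\gamma>2$, a randomized multilevel gradient method reaches an objective error $\varepsilon$ at cost $\varepsilon^{-\gamma}$. For monotone operators, sliding methods [12–14] evaluate the terms of a sum at different rates. They assume that each term is monotone, which the difference of two approximations need not be.

In this paper we determine the optimal cost exponent over all methods, for both kinds of errors and for the intermediate cases. To our knowledge, it was not known for either kind. There are three regimes.

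| Range | Exponent $\alpha$ | Tolerances that dominate the cost |
|---|---|---|
| $\gamma<\theta$ | $1$ | of order $1$ |
| $\theta<\gamma<2$ | $1+\frac{\gamma-\theta}{2-\theta}$ | of order $\varepsilon^{1/(2-\theta)}$ |
| $\gamma>2$ | $\gamma$ | of order $\varepsilon$ |

Section 2 states the problem and proves the auxiliary results. The algorithm and its cost are given in Section 3, and the lower bound in Section 4. Section 5 treats the coupled system of [5].

## 2 Problem Formulation and Technical Results

### 2.1 Problem Formulation

**Problem 2.1** Let $\mathcal H$ be a real Hilbert space, let $\theta\in[0,1]$ and let $\gamma>0$. Let $M:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, let $F:\mathcal H\to\mathcal H$ be monotone and $1$-Lipschitzian, and suppose that $M+F$ has a zero of norm at most $1$. For every $\delta\in\,]0,1]$, let $F_\delta:\mathcal H\to\mathcal H$ satisfy
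$$(\forall x\in\mathcal H)\quad\|F_\delta x-Fx\|\le\delta \tag{1}$$
and, if $\theta>0$,
$$F_\delta-F\ \text{ is }\delta^\theta\text{-Lipschitzian.}\tag{2}$$
One evaluation of $F_\delta$, called an evaluation with *tolerance* $\delta$, costs $\delta^{-\gamma}$. One evaluation of a resolvent of $M$ costs $1$. Given $\varepsilon>0$, the problem is to
$$\text{find }(z,m)\in\operatorname{gra}M\ \text{ such that }\ \|m+Fz\|\le\varepsilon. \tag{3}$$

Other Lipschitz constants, starting points and distance bounds reduce to this case by scaling. The operators $F_\delta$ need not be monotone, and for $\theta=0$ they need not be continuous. The case $\theta=0$ corresponds to the additive errors in [5, Algorithm 3.1(d),(e)], and $\theta=1$ to the approximations in [5, Algorithm 3.1(b),(c)].

**Notation and background.** We use the terminology of [15] and set
$$\alpha:=\max\{1,\ 1+(\gamma-\theta)/(2-\theta),\ \gamma\}.$$
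The letter $C$ denotes positive constants that depend only on $(\theta,\gamma)$ and may change from line to line.

A *shift* of $M$ is an operator $N=M+\mu\,\mathrm{Id}+b$ with $\mu\ge0$ and $b\in\mathcal H$. A resolvent of $N$ is obtained from one resolvent of $M$, and $N+F$ is maximally monotone [15, Corollary 24.4].

If $T$ is maximally monotone and $t>0$, then $J_{tT}$ and $\mathrm{Id}-J_{tT}$ are nonexpansive. Since $z=J_{tT}(z+tv)$ for $v\in Tz$, it follows that
$$(\forall x\in\mathcal H)(\forall(z,v)\in\operatorname{gra}T)\quad\|x-J_{tT}x\|\le\|x-z\|+t\|v\|. \tag{4}$$

### 2.2 Technical Results

Our algorithm is built from approximate resolvents of the following type.

**Definition 2.1** Let $N$ be a shift of $M$, let $x\in\mathcal H$, let $t,\delta>0$, and set $p:=J_{t(N+F)}x$. A pair $(z,m)\in\operatorname{gra}N$ is a *$(t,\delta)$-step for $N$ at $x$* if $e:=m+Fz+(z-x)/t$ satisfies
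$$\|e\|\le\frac{\|x-p\|}{4t}+\delta. \tag{5}$$

**Lemma 2.1** *With this notation, the following hold.*

(a) *Every $(z,m)\in\operatorname{gra}N$ satisfies $\|z-p\|\le t\|e\|$ and $\|m+Fz\|\le\|x-p\|/t+2\|e\|$.*

(b) *Every $(t,\delta)$-step satisfies $\|m+Fz\|\le\frac32\|x-p\|/t+2\delta$.*

(c) *Every $(t,\delta)$-step satisfies $t\|e\|\le\frac13\|x-z\|+\frac43t\delta$.*

*Proof.* The operator $N+F+(\cdot-x)/t$ is $(1/t)$-strongly monotone, and its graph contains $(p,0)$ and $(z,e)$. This gives the first inequality in (a). The second follows from $m+Fz=e-(z-x)/t$. Item (b) follows from (a) and (5). For (c), insert $\|x-p\|\le\|x-z\|+t\|e\|$ into (5). $\square$

The next lemma treats a monotone sum of nonmonotone terms. Its recursion and the identity (8) adapt the gluing of optimal fixed-point algorithms due to Yoon and Grimmer [16]. We add a quadratic margin to their inequality. This margin absorbs the lack of monotonicity, as well as a forward correction of Tseng type [17], without losing a constant factor at each level.

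**Lemma 2.2** *Let $N$ be maximally monotone. Let $G_0,\dots,G_n:\mathcal H\to\mathcal H$ have a monotone sum and Lipschitz constants $\kappa_0>0$ and $\kappa_1,\dots,\kappa_n\ge0$. For $0\le d\le n$, set*
$$\sigma_0:=0,\qquad\sigma_{d+1}:=\tfrac43(\sigma_d+2\kappa_d),$$
$$\lambda_{n+1}:=4\sigma_{n+1},\qquad\mu_d:=\lambda_{d+1}+8\sigma_{d+1},\qquad\lambda_d:=\tfrac12\mu_d+\kappa_d.$$
*For $x,b\in\mathcal H$, define $P_{n+1}(x,b):=(z,r)$ by*
$$z:=J_{N/(2\sigma_{n+1})}\big(x-b/(2\sigma_{n+1})\big),\qquad r:=2\sigma_{n+1}(x-z).$$
*For $0\le d\le n$, define $P_d(x,b):=(z,r)$ by*
$$\begin{cases}1.\ (z_1,r_1):=P_{d+1}(x,\ b+G_dx)\\ 2.\ x':=\tfrac12(x+z_1)-r_1/\mu_d\\ 3.\ (z,r'):=P_{d+1}(x',\ b+G_dx-\tfrac12r_1)\\ 4.\ r:=r'+\tfrac12r_1+G_dz-G_dx.\end{cases}\tag{6}$$
*Then $r=\nu+\sum_{h\ge d}G_hz+b$, where $\nu\in Nz$ is supplied by the last resolvent evaluation, and*
$$\langle r\mid x-z\rangle\ge\|r\|^2/\lambda_d+\sigma_d\|x-z\|^2. \tag{7}$$
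*Moreover, $\lambda_0\le33\sum_{d=0}^n2^{-d}\kappa_d$. One call of $P_0$ uses $2^{n+1}$ resolvents and $2^{d+1}$ evaluations of $G_d$. The value $G_0z$ is not needed to compute $(z,\nu)$.*

*Proof.* The formula for $r$ and the counts follow directly from (6). For $d=n+1$, (7) is an equality.

Suppose that (7) holds at level $d+1$. Write $\lambda:=\lambda_{d+1}$, $\sigma:=\sigma_{d+1}$ and $\mu:=\mu_d$, and translate so that $x=0$. Set $r_2:=r'+r_1/2$ and $y:=r_1/\mu$, so that $x'=z_1/2-y$. Expanding the right-hand side shows that
$$-\langle r_2\mid z\rangle=2\langle r'\mid x'-z\rangle-\tfrac12\langle r_1\mid z_1\rangle+\langle r_2-r_1\mid z-z_1\rangle+2\langle r'\mid y\rangle. \tag{8}$$

The pairs $(z_1,r_1)$ and $(z,r_2)$ lie in the graph of $N+\sum_{h>d}G_h+b+G_dx$. This operator differs from a monotone one by $\sum_{h\le d}G_h$, and $\sum_{h\le d}\kappa_h\le\sigma/2$. Hence the third term of (8) is at least $-\frac\sigma2\|z-z_1\|^2$. Applying the induction hypothesis to the first two terms, we get
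$$\begin{aligned}-\langle r_2\mid z\rangle\ge{}&\Big(\frac{2\|r'\|^2}\lambda+\frac{\|r_1\|^2}{2\lambda}+\frac{2\langle r'\mid r_1\rangle}\mu\Big)\\&+\sigma\Big(2\|z-x'\|^2+\frac{\|z_1\|^2}2\Big)-\frac\sigma2\|z-z_1\|^2 .\end{aligned}$$

Since $\mu=\lambda+8\sigma$, the first bracket is at least
$$\frac2\mu\|r_2\|^2+\frac12\Big(\frac1\lambda-\frac1\mu\Big)\|r_1\|^2\ge\frac2\mu\|r_2\|^2+4\sigma\|y\|^2.$$
By the parallelogram law, the second bracket equals $\|z+y\|^2+\|z-z_1+y\|^2$. We also have
$$\|z+y\|^2+3\|y\|^2\ge\tfrac34\|z\|^2,\qquad\|z-z_1+y\|^2+\|y\|^2\ge\tfrac12\|z-z_1\|^2.$$
Altogether,
$$-\langle r_2\mid z\rangle\ge\frac2\mu\|r_2\|^2+\frac{3\sigma}4\|z\|^2 .$$

Now $\|r-r_2\|\le\kappa_d\|z\|$. The Cauchy–Schwarz inequality therefore gives
$$\frac{\|r\|^2}{\lambda_d}\le\frac2\mu\|r_2\|^2+\kappa_d\|z\|^2,\qquad-\langle r\mid z\rangle\ge-\langle r_2\mid z\rangle-\kappa_d\|z\|^2.$$
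Since $\frac34\sigma-2\kappa_d=\sigma_d$, this proves (7).

Finally,
$$\lambda_d-16\sigma_d=\tfrac12(\lambda_{d+1}-16\sigma_{d+1})+33\kappa_d,\qquad\lambda_{n+1}-16\sigma_{n+1}\le0.$$
Together with $\sigma_0=0$, this yields the bound on $\lambda_0$. $\square$

We apply Lemma 2.2 to the differences of successive approximations. The evaluations are allocated as in multilevel Monte Carlo [18].

**Lemma 2.3** (Direct steps) *Let $N$ be a shift of $M$, let $x\in\mathcal H$, let $t>0$ and let $\delta\in\,]0,1]$. A $(t,\delta)$-step for $N$ at $x$ can be computed deterministically at the following cost, using (1) only at the point $x$.*

(a) *At most $C\delta^{-\gamma}$, if $t\le1/5$.*

(b) *At most $C(\delta^{-\gamma}+\psi(t))$, if $\theta>0$, where*
$$\psi(t):=\begin{cases}1+t,&\gamma<\theta,\\(1+t)\ln^2(2+t),&\gamma=\theta,\\(1+t)^{\gamma/\theta},&\gamma>\theta.\end{cases}$$

*In particular, if $\gamma>\theta$ and $5t\delta^\theta\le1$, the cost is at most $C\delta^{-\gamma}$.*

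*Proof.* (a): Take $z:=J_{tN}(x-tF_{\delta/2}x)$ and $m:=(x-z)/t-F_{\delta/2}x$. Then $e=Fz-F_{\delta/2}x$. By Lemma 2.1(a),
$$\|e\|\le\|z-x\|+\delta/2\le\|x-p\|+t\|e\|+\delta/2.$$
Thus $\|e\|\le\frac54\|x-p\|+\frac58\delta$, which implies (5).

(b): Set $F^{(0)}:=0$. For $\ell\ge1$, let $F^{(\ell)}$ be the approximation with tolerance $2^{-\ell/\theta}$, whose cost is $c_\ell:=2^{\ell\gamma/\theta}$. Then $F-F^{(\ell)}$ is $2^{-\ell}$-Lipschitzian for every $\ell\ge0$.

Let $L\ge1$ be minimal with $2^L\ge264t$, and set $\Phi:=\sum_{\ell=1}^L(2^{-\ell}c_\ell)^{1/2}$. For $1\le\ell\le L$, let $d_\ell\ge1$ be the least integer such that
$$2^{d_\ell}\ge792\,t\,\Phi\,(2^{-\ell}/c_\ell)^{1/2}.$$
Set $v:=Fx-F_{\delta/2}x$ and $n:=\max_\ell d_\ell$, and define
$$G_0:=F-F^{(L)}-v,\qquad G_d:=\sum_{\ell:\,d_\ell=d}\big(F^{(\ell)}-F^{(\ell-1)}\big)\quad(1\le d\le n).$$
The sum of these operators is the monotone operator $F-v$. The vector $G_0x=F_{\delta/2}x-F^{(L)}x$ is computable.

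Apply Lemma 2.2 to $N':=N+(\cdot-x)/t$, and let $(z,r):=P_0(x,0)$. Then
$$\lambda_0\le33\Big(2^{-L}+\sum_{\ell=1}^L3\cdot2^{-\ell-d_\ell}\Big)\le\frac1{4t}.$$
By strong monotonicity, the zero $\tilde p$ of $N'+F-v$ satisfies $\|\tilde p-p\|\le t\delta/2$. Since $\langle r\mid z-\tilde p\rangle\ge0$, inequality (7) gives $\|r\|\le\lambda_0\|x-\tilde p\|$. For $m:=\nu-(z-x)/t\in Nz$ we have $e=r+v$, and (5) follows.

The cost, resolvents included, is at most
$$C\Big(\delta^{-\gamma}+\sum_{\ell=1}^Lc_\ell2^{d_\ell}\Big)\le C\Big(\delta^{-\gamma}+t\Phi^2+\sum_{\ell=1}^Lc_\ell\Big).$$
Here $\sum_\ell c_\ell\le2^L\Phi^2\le C(1+t)\Phi^2$. Summing the geometric series $\Phi$ gives $(1+t)\Phi^2\le C\psi(t)$.

The last assertion follows from (a) if $\theta=0$ and from (b) if $\theta>0$. $\square$

The last lemma concerns the hybrid proximal extragradient iteration of Solodov and Svaiter [19]. It shows that the inner steps may be $\sqrt k$ times less accurate than the evaluations that follow them.

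**Lemma 2.4** *Let $N$ be a shift of $M$, let $x\in\mathcal H$, let $t,\delta>0$ and let $k\ge100$. Set $p:=J_{t(N+F)}x$, $\tau:=t/k$ and $w_0:=x$. For every $j\in\mathbb N$, iterate*
$$\begin{cases}1.\ (z_j,m_j)\text{ is a }(\tau,\delta\sqrt k)\text{-step for }N+(\cdot-x)/t\text{ at }w_j\\2.\ w_{j+1}:=w_j-\tau(m_j+f_j).\end{cases}\tag{9}$$
*Suppose that, conditionally on the past, $f_j$ has mean within $\delta$ of $Fz_j$ and variance at most $k\delta^2$. This includes deterministic $f_j$ with $\|f_j-Fz_j\|\le\delta$. Then*
$$\big(\mathsf E\|w_n-p\|^2\big)^{1/2}\le\exp\big(-n/(4k)\big)\|x-p\|+4t\delta .$$

*Proof.* Set $a:=1/k$, omit the index $j$, and write $\rho:=m+Fz$. The operator $N+F+(\cdot-x)/t$ is $(1/t)$-strongly monotone with zero $p$, so $\tau\langle\rho\mid z-p\rangle\ge a\|z-p\|^2$. By Lemma 2.1(c),
$$\|\tau\rho+z-w\|^2\le\tfrac29\|z-w\|^2+4at^2\delta^2.$$
Therefore
$$\begin{aligned}\|w-\tau\rho-p\|^2&=\|w-p\|^2-2\tau\langle\rho\mid z-p\rangle+\|\tau\rho+z-w\|^2-\|z-w\|^2\\&\le\|w-p\|^2-2a\big(\|z-p\|^2+\|z-w\|^2\big)+4at^2\delta^2\\&\le(1-a)\|w-p\|^2+4at^2\delta^2 .\end{aligned}$$
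The vector $\tau(f-Fz)$ has conditional mean of norm at most $at\delta$ and conditional variance at most $at^2\delta^2$. By Young's inequality, the conditional expectation of $\|w_{j+1}-p\|^2$ is thus at most
$$\Big(1+\frac a2\Big)\|w-\tau\rho-p\|^2+\Big(1+\frac2a\Big)a^2t^2\delta^2+at^2\delta^2\le\Big(1-\frac a2\Big)\|w-p\|^2+8at^2\delta^2 .$$
Iterating gives $\mathsf E\|w_n-p\|^2\le\exp(-an/2)\|x-p\|^2+16t^2\delta^2$. $\square$

## 3 Algorithm and Convergence

The algorithm computes one long and accurate step from many short and inaccurate ones, which are computed in the same way.

**Algorithm 3.1** Let $\varepsilon>0$ be small. Set $\Lambda:=\ln(1/\varepsilon)$ and $q:=(2-\gamma)/(2-\theta)$. The output is $\mathrm{Step}(M,0,3/\varepsilon,\varepsilon/4)$. The procedure $\mathrm{Step}(N,x,t,\delta)$ is defined as follows, in terms of its *index* $u:=5t\delta^\theta$.

(i) If $u\le1$, or $\gamma\le\theta$, or $\theta=1$, return the direct step of Lemma 2.3.

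(ii) Otherwise, set $N':=N+(\cdot-x)/t$, $x_0:=x$, $S:=\lceil\log_2(20u)\rceil$ and $t_s:=20\cdot2^{-s}t$. For $s=0,\dots,S-1$, do the following.

1. Set $V_s:=\max\{1,2^{-s}u\}$ and
$$K_s:=\begin{cases}V_s^{\,q},&\gamma<2,\\ \exp\sqrt{\Lambda\ln\Lambda},&\gamma=2,\\ \Lambda^{(4\gamma+6)/(\gamma-2)},&\gamma>2.\end{cases}$$
2. Set $k_s:=100K_s$, $\ \delta_s:=\delta/(100(s+1)^2)$ and $n_s:=\lceil4k_s(s+2)\rceil$.
3. Run $n_s$ iterations of (9) with data $(N',x_s,t_s,\delta_s,k_s)$. Compute the inner steps by $\mathrm{Step}$ and take $f_j:=F_{\delta_s}z_j$. Let $x_{s+1}$ be the last iterate.

(iii) Compute $(z,m'):=\mathrm{Step}(N',x_S,t_S,\delta/4)$ and return $(z,\ m'-(z-x)/t)$.

**Remark 3.1**

(a) The algorithm uses $M$ through its resolvents and $F$ through the $F_\delta$. All coefficients and tolerances are fixed in advance.

(b) When $\theta=0$, the deterministic analysis uses only the size of each error. The errors may then differ from one call to the next.

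(c) Stages with decreasing parameters $t_s$ are a form of recursive regularization, a device from stochastic optimization [20, 21]. Here they produce a single point with a small residual. One accurate evaluation at that point can then be used by the calling level, so no random sampling is needed.

**Theorem 3.1** *In Problem 2.1, let $\varepsilon$ be smaller than a constant depending only on $(\theta,\gamma)$. Then Algorithm 3.1 solves (3), and its cost is at most*

(a) *$C\varepsilon^{-1}$ if $\gamma<\theta$, and $C\varepsilon^{-1}\Lambda^2$ if $\gamma=\theta$;*

(b) *$C\varepsilon^{-\gamma}$ if $\theta=1<\gamma$;*

(c) *$\varepsilon^{-\alpha}\Lambda^C$ if $\gamma>\theta$ and $\gamma\ne2$;*

(d) *$\varepsilon^{-2}\exp\big(C\sqrt{\Lambda\ln\Lambda}\big)$ if $\gamma=2$.*

*In cases (a) and (b), condition (1) is needed only at $x=0$. Furthermore:*

(e) *If $\theta<\gamma\le2$, a randomized variant returns $(z,m)\in\operatorname{gra}M$ with $\mathsf E\|m+Fz\|^2\le\varepsilon^2$. Its expected cost is at most $C\varepsilon^{-\alpha}$ for $\gamma<2$, and at most $\varepsilon^{-2}\Lambda^C$ for $\gamma=2$.*

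*Proof.* By (4), $\|J_{t(M+F)}0\|\le1$. Lemma 2.1(b) then shows that every $(3/\varepsilon,\varepsilon/4)$-step for $M$ at $0$ solves (3). Items (a) and (b) therefore follow from Lemma 2.3(b). From now on, let $\gamma>\theta$ and $\theta<1$.

*The recursion is well defined.* The first call has index at most $15\varepsilon^{\theta-1}$ and satisfies $t\delta^2\le\varepsilon/5$. The inner steps of stage $s$ have parameters
$$\tau_s=\frac{2^{-s}t}{5K_s},\qquad\delta_s'=\frac{\delta\sqrt{K_s}}{10(s+1)^2}.$$
Their index $u_s$ therefore satisfies
$$u_s\le\tfrac15\,2^{-s}u\,K_s^{\theta/2-1}. \tag{10}$$
In particular, $u_s\le u/5$. The call in (iii) has index at most $1$, because $t_S\le t/u$. Hence the recursion terminates.

The product $t\delta^2$ never increases along the recursion. A call with $\delta\le1$ and $u>1$ has $t>1/5$, and hence
$$\delta^2\le\varepsilon\qquad\text{and}\qquad\delta_s'^{\,2}\le\varepsilon K_s/100. \tag{11}$$
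For small $\varepsilon$ we have $K_s\le100/\varepsilon$, so all tolerances lie in $]0,1]$.

*Each call returns a $(t,\delta)$-step.* We argue by induction on the depth of the recursion, starting from Lemma 2.3. Consider a call with $u>1$. Set $T:=N'+F$, whose zero is $p=J_{t(N+F)}x$, and set
$$p_s:=J_{t_sT}x_s,\qquad y_s:=\|x_s-p_s\|/t_s.$$
By (4), $y_0\le\|x-p\|/(20t)$. Since $(x_s-p_s)/t_s\in Tp_s$, inequality (4) and Lemma 2.4 give
$$y_{s+1}\le y_s+\frac{\|x_{s+1}-p_s\|}{t_{s+1}}\le\big(1+2\exp(-s-2)\big)y_s+8\delta_s. \tag{12}$$
The product of the factors $1+2\exp(-s-2)$ is less than $2$, so $y_S\le2y_0+16\sum_s\delta_s$. Applying Lemma 2.1(b) to the call in (iii), we obtain
$$\|m'+Fz\|\le\frac32y_S+\frac\delta2\le\frac{3\|x-p\|}{20t}+24\sum_s\delta_s+\frac\delta2\le\frac{\|x-p\|}{4t}+\delta. \tag{13}$$
This is (5) for the returned pair.

*The cost recursion.* Define the *normalized cost* $A$ of a call to be $\delta^\gamma$ times its cost. By Lemma 2.3, $A\le C$ if $u\le1$. If $u>1$, let $A_s$ be the normalized cost of an inner step of stage $s$. That stage consists of $n_s\le C(s+1)K_s$ inner steps and as many evaluations with tolerance $\delta_s$. Hence
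$$A\le C+C\sum_{s<S}(s+1)^{2\gamma+1}\big(K_s^{1-\gamma/2}A_s+K_s\big). \tag{14}$$

(c), *case $\gamma<2$*: Here $0<q<1$ and $q(1-\theta/2)=1-\gamma/2$. Thus (10) gives $u_s\le V_s^{\gamma/2}/5\le u^{\gamma/2}/5$.

Let $B(v)$ be the largest value of $A/\max\{1,u\}^q$ over the calls of index $u\le v$, with $B(v):=0$ if there are none. Then
$$K_s^{1-\gamma/2}A_s\le V_s^{\,q(1-\gamma/2)}\,V_s^{\,q\gamma/2}\,B(u^{\gamma/2}/5)=V_s^{\,q}\,B(u^{\gamma/2}/5).$$
For $s<S$ we have $V_s\le20\cdot2^{-s}u$, and so
$$\sum_{s<S}(s+1)^{2\gamma+1}V_s^{\,q}\le Cu^q. \tag{15}$$
It follows from (14) that
$$B(v)\le C\big(1+B(v^{\gamma/2}/5)\big)\quad(v>1),\qquad B(1)\le C.$$
Starting from $v=15/\varepsilon$, the map $v\mapsto v^{\gamma/2}/5$ reaches $]0,1]$ within $C\ln\Lambda$ iterations. Hence $B(15/\varepsilon)\le\Lambda^C$. The total cost is therefore at most $\Lambda^C\varepsilon^{-\gamma-(1-\theta)q}$, and $\gamma+(1-\theta)q=\alpha$.

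(c), *case $\gamma>2$*: Here $K_s=K$ is constant, $K^{1-\gamma/2}=\Lambda^{-2\gamma-3}$ and $S\le C\Lambda$. By (14),
$$A\le C\Lambda^{2\gamma+2}K+(C/\Lambda)\max_sA_s.$$
For small $\varepsilon$ we have $C/\Lambda\le1/2$. Induction then gives $A\le2C\Lambda^{2\gamma+2}K$ for every call.

(d): Again $K_s=K$ is constant, and (14) gives $A\le C\Lambda^6(K+\max_sA_s)$. By (10), $u_s\le u/\sqrt K$. The depth of the recursion is therefore at most $C\Lambda/\ln K=C\sqrt{\Lambda/\ln\Lambda}$. Thus $A\le\exp(C\sqrt{\Lambda\ln\Lambda})$.

(e): In the first call, take $K_s:=V_s^{2/(2-\theta)}$. By (10), all inner steps are then direct. Since $K_s\le(15/\varepsilon)^2$ and $\delta=\varepsilon/4$, we still have $\delta'_s\le1$.

For $f_j$ we use a randomized telescoping sum, as in [10, 11, 22]. Set $h_i:=2^i\delta_s$ and $\omega_I:=\sum_{i=1}^I2^{-(1-\gamma/2)i}$. Let $I\ge0$ be maximal with $9\cdot4^I\omega_I\le k_s$. Then
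$$\frac{\delta_s'^{\,2}}{36\,\omega_{I+1}}<h_I^2\le\delta_s'^{\,2}.$$
At each iteration, draw independent Bernoulli variables $\zeta_i$ with means $\pi_i:=2^{-(1+\gamma/2)(I-i)}$, and set
$$f_j:=F_{h_I}z_j+\sum_{i=0}^{I-1}\frac{\zeta_i}{\pi_i}\big(F_{h_i}z_j-F_{h_{i+1}}z_j\big).$$
Its conditional mean is $F_{\delta_s}z_j$. Its conditional variance is at most $\sum_i9h_i^2/\pi_i=9h_I^2\omega_I\le k_s\delta_s^2$. So Lemma 2.4 applies conditionally on $x_s$.

By Minkowski's inequality, (12) and (13) remain valid for the $L^2$ norms of the random quantities. Lemma 2.1(a) then gives $\mathsf E\|m+Fz\|^2\le\varepsilon^2$.

The expected cost of $f_j$ is at most
$$h_I^{-\gamma}(1+2\omega_I)\le C(1+\omega_{I+1})^2\,\delta_s'^{\,-\gamma}.$$
If $\gamma<2$, then $\omega_{I+1}\le C$. The bracket in (14) is then replaced by $CK_s^{1-\gamma/2}=CV_s^{\,q}$, and (15) gives the bound $C\varepsilon^{-\alpha}$. If $\gamma=2$, then $\omega_{I+1}\le C\Lambda$. The bracket is replaced by $C\Lambda^2$, and the expected cost is at most $C\varepsilon^{-2}\Lambda^8$. $\square$

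The first consequence does not depend on a cost model.

**Corollary 3.1** *In Problem 2.1, let $\theta=0$ and let $\varepsilon$ be small. Set $R:=\exp(C\sqrt{\Lambda\ln\Lambda})$ for a suitable absolute constant $C$. Then (3) can be solved deterministically with at most $R/\varepsilon$ evaluations, in such a way that the $k$th smallest tolerance is at least $\varepsilon\sqrt k/R$ for every $k$.*

*Proof.* Run Algorithm 3.1 with $\gamma=2$, and let $h_1\le\dots\le h_n$ be its tolerances. By Theorem 3.1(d),
$$kh_k^{-2}\le\sum_{i=1}^nh_i^{-2}\le\varepsilon^{-2}\exp\big(C\sqrt{\Lambda\ln\Lambda}\big).$$
This bounds $h_k$ from below. By (11), $h_n^2\le\varepsilon\exp\sqrt{\Lambda\ln\Lambda}$, so the case $k=n$ bounds $n$. $\square$

**Corollary 3.2** *In Problem 2.1, a deterministic method generates a sequence $(z_n)$ that converges strongly to the zero of $M+F$ of least norm. For large $n$, it satisfies $\operatorname{dist}(0,(M+F)z_n)\le3\cdot2^{-n}$, and the total cost up to $z_n$ is at most $2^{n(\alpha+o(1))}$.*

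*Proof.* The zero $p_n$ of $M+2^{-n}\mathrm{Id}+F$ has norm at most $1$, by monotonicity. It converges strongly to the zero of least norm [15, Theorem 23.44]. For large $n$, apply Theorem 3.1 to $M+2^{-n}\mathrm{Id}$ with $\varepsilon:=2^{-n}/n$, and let $z_n$ be the output. Strong monotonicity gives $\|z_n-p_n\|\le1/n$. The residual for $M+F$ is at most $2^{-n}/n+2^{-n}\|z_n\|\le3\cdot2^{-n}$. Summing the costs completes the proof. $\square$

## 4 Optimality

A *method* is any measurable rule that uses a random seed and the previous answers either to choose the next tolerance and query point, or to stop with an output $z$. Queries are not restricted to any linear span.

The proof below is a resisting-oracle argument in the manner of [23], based on a chain like that of [6]. The additional requirement is that the hard operator be uniformly small on the whole space, so that coarse evaluations reveal nothing about it. We achieve this by defining it through a variational inequality on a simplex.

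**Theorem 4.1** *Let $\mathcal H=\ell^2$ and $M=0$. Suppose that a method stops almost surely and satisfies $\mathsf E\|Fz\|\le\varepsilon$ on every instance of Problem 2.1 in which $F$ is $1$-cocoercive. Then the following hold.*

(a) *Let $k\ge1$ be an integer and let $\delta\in\,]0,1]$ satisfy $3\varepsilon\sqrt k\le\delta$ and $12k\varepsilon\le\delta^\theta$. On some such instance, with probability greater than $1/4$, the method makes at least $k$ evaluations with tolerance less than $\delta$.*

(b) *For small $\varepsilon$, its expected cost on some such instance is at least $\varepsilon^{-\alpha}/C$.*

(c) *Suppose that the tolerances of every run sum to at most $E$. For small $\varepsilon$, its expected cost on some such instance is at least $\varepsilon^{-1-\gamma}/(CE^\gamma)$.*

*Proof.* (a): Set $b:=1/(2\sqrt k)$ and $\kappa:=12k\varepsilon\le\delta^\theta$. Let $e_1,\dots,e_k$ be orthonormal vectors, to be chosen later. For $1\le i\le k$, set $\Delta_i:=\{\xi\in\mathbb R_+^i:\sum_j\xi_j\le1\}$ and
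$$c_j(\xi,x):=\frac{\langle x\mid e_j\rangle}b-2+\frac j{2k}+\sum_{l\le j}\xi_l\qquad(1\le j\le i).$$
For every $\eta\in\mathbb R^i$,
$$\sum_j\eta_j\sum_{l\le j}\eta_l=\tfrac12\|\eta\|^2+\tfrac12\Big(\sum_j\eta_j\Big)^2,$$
so $c(\cdot,x)$ is $\frac12$-strongly monotone. Hence there is a unique $\xi=\xi(x)\in\Delta_i$ such that
$$(\forall\eta\in\Delta_i)\quad\langle c(\xi,x)\mid\eta-\xi\rangle\ge0. \tag{16}$$
Define
$$F^ix:=-\frac{\kappa b}2\sum_{j\le i}\xi_j(x)\,e_j,\qquad F:=F^k.$$
The operator $F^i$ depends only on $e_1,\dots,e_i$.

*The instance is admissible.* Adding the inequalities (16) for two points $x$ and $x'$ gives
$$\tfrac12\|\xi(x)-\xi(x')\|^2\le\frac2{\kappa b^2}\langle x-x'\mid Fx-Fx'\rangle.$$
Equivalently, $\|Fx-Fx'\|^2\le\kappa\langle x-x'\mid Fx-Fx'\rangle$. Thus $F$ is $1$-cocoercive and $\delta^\theta$-Lipschitzian. Moreover, $\|Fx\|\le\kappa b/2=3\varepsilon\sqrt k\le\delta$ for every $x$.

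At the unit vector $2b\sum_je_j$, the choice $\xi=0$ satisfies (16), so this vector is a zero of $F$. We obtain an instance of Problem 2.1 by setting
$$F_h:=0\ \text{ for }h\ge\delta,\qquad F_h:=F\ \text{ for }h<\delta.$$
Call a query *fine* if its tolerance is less than $\delta$.

*The chain property.* We claim that, for $1\le i\le k$,
$$\max_{i\le j\le k}|\langle x\mid e_j\rangle|<\frac b{4k}\quad\Longrightarrow\quad Fx=F^ix\ \text{ and }\ \|Fx\|\ge3\varepsilon. \tag{17}$$
Let $\xi$ solve (16) on $\Delta_k$. For $j>i$, the hypothesis gives $c_j(\xi,x)>c_i(\xi,x)$. Hence $\xi_j=0$, since otherwise moving mass from $j$ to $i$ would contradict (16). So $(\xi_1,\dots,\xi_i)$ solves (16) on $\Delta_i$, and $Fx=F^ix$.

In addition, $c_k(\xi,x)<\frac14-2+\frac12+1<0$. By (16), this forces $\sum_j\xi_j=1$. Therefore $\|Fx\|\ge\kappa b/(2\sqrt k)=3\varepsilon$, which proves (17).

*Choice of the vectors.* Consider an auxiliary run in which the $i$th fine query is answered by $F^i$, for $i<k$, and the queries that are not fine are answered by $0$. Let $X_i$ be the point of the $i$th fine query. If the run stops before that query, let $X_i$ be the output, and if neither occurs, let $X_i:=0$.

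The random vectors $X_1,\dots,X_i$ depend only on the seed and on $e_1,\dots,e_{i-1}$. The coordinates of any vector of $\ell^2$ tend to $0$. By dominated convergence, we can therefore choose the $e_i$ successively, as distinct canonical basis vectors, so that
$$\mathsf P\Big(\max_{l\le i}|\langle X_l\mid e_i\rangle|\ge\frac b{4k}\Big)\le\frac1{4k}.$$

With probability at least $3/4$, none of these $k$ events occurs. In that case, by (17), the run on the true instance coincides with the auxiliary run up to the $k$th fine query. If it also stops after fewer than $k$ fine queries, its output is $X_k$, and $\|FX_k\|\ge3\varepsilon$.

Suppose that the method made $k$ or more fine queries with probability at most $1/4$. Then $\mathsf E\|Fz\|\ge3\varepsilon/2$, a contradiction.

(b): For $\delta\in[12\varepsilon,1]$, the number $\min\{\delta^2/(9\varepsilon^2),\,\delta^\theta/(12\varepsilon)\}$ is at least $1$. Take its integer part as $k$ in (a). The expected cost on some instance is then at least
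$$\frac18\,\delta^{-\gamma}\min\Big\{\frac{\delta^2}{9\varepsilon^2},\ \frac{\delta^\theta}{12\varepsilon}\Big\}.$$
The choices $\delta=1$, $\delta=12\varepsilon^{1/(2-\theta)}$ and $\delta=12\varepsilon$ give the three exponents in the definition of $\alpha$.

(c): Apply (a) with $\delta=1$ and $k=\lfloor1/(12\varepsilon)\rfloor$. By Jensen's inequality, $k$ evaluations whose tolerances sum to at most $E$ cost at least $k^{1+\gamma}E^{-\gamma}$. $\square$

**Remark 4.1**

(a) Since $\alpha<1+\gamma$ for all $(\theta,\gamma)$, a bound on the sum of the tolerances always costs a positive power of $1/\varepsilon$.

(b) Let $\theta=0$ and $k\le1/(12\varepsilon)$. By Theorem 4.1(a), on some instance the $k$th smallest tolerance of a deterministic method is less than $3\varepsilon\sqrt k$. Corollary 3.1 is therefore optimal for all these $k$ at once, up to the factor $3R$.

(c) If $\theta<1$ and $\gamma\ge2$, deterministic methods cannot avoid a logarithm. Take $\mathcal H=\mathbb R$ and $|a|\le1$. Let $Fx$ be the projection of $(2\varepsilon)^\theta(x-a)$ onto $[-2\varepsilon,2\varepsilon]$, and set $F_h:=0$ for $h\ge2\varepsilon$ and $F_h:=F$ otherwise. Set $w:=(2\varepsilon)^{1-\theta}$. A query with $|x-a|>w$ reveals at most the sign of $x-a$. After $n$ queries with tolerance less than $2\varepsilon$, bisection thus leaves an interval of possible $a$ of length at least $2^{1-n}-2w$. Success requires $|z-a|\le w/2$, so $n\ge\log_2(2/(3w))$. The cost is then at least $\varepsilon^{-\gamma}\Lambda/C$.

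## 5 Application to Coupled Systems of Monotone Inclusions

The following is [5, Problem 2.1], with a bound on the distance to a solution.

**Problem 5.1** Let $\boldsymbol{\mathcal H}=\bigoplus_{i\in I}\mathcal H_i$ and $\boldsymbol{\mathcal G}=\bigoplus_{j\in J}\mathcal G_j$ be finite Hilbert direct sums. Let $A_i$ and $B_j$ be maximally monotone on $\mathcal H_i$ and $\mathcal G_j$, respectively, and let $z_i\in\mathcal H_i$ and $r_j\in\mathcal G_j$. Let $\mathbf C=(C_i)_{i\in I}$ and $\mathbf S=(S_j)_{j\in J}$ be $\beta$-cocoercive on $\boldsymbol{\mathcal H}$ and $\boldsymbol{\mathcal G}$, respectively. Let $\mathbf L=(L_{j,i}):\boldsymbol{\mathcal H}\to\boldsymbol{\mathcal G}$ be linear and bounded. The problem is to find $(\mathbf x,\mathbf v)$ such that
$$\begin{cases}z_i-\sum_{j\in J}L_{j,i}^*v_j\in A_ix_i+C_i\mathbf x&(i\in I),\\[2pt] \sum_{i\in I}L_{j,i}x_i-r_j\in B_jv_j+S_j\mathbf v&(j\in J).\end{cases}\tag{18}$$
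We assume that a solution lies within distance $D$ of a given point $\mathbf w_0$.

Let $\mathbf A$ and $\mathbf B$ be the product operators. Set $\chi:=\|\mathbf L\|+1/\beta$ and
$$\mathbf M(\mathbf x,\mathbf v):=(\mathbf{Ax}-\mathbf z)\times(\mathbf{Bv}+\mathbf r),\qquad\mathbf F(\mathbf x,\mathbf v):=(\mathbf{Cx}+\mathbf L^*\mathbf v,\ \mathbf{Sv}-\mathbf{Lx}).$$
The solutions of (18) are the zeros of $\mathbf M+\mathbf F$. We call $\mathbf w$ an *$\varepsilon$-solution* if $\operatorname{dist}(0,(\mathbf M+\mathbf F)\mathbf w)\le\chi D\varepsilon$.

**Corollary 5.1** *In Problem 5.1, the following hold for small $\varepsilon$.*

(a) *Suppose that the resolvents of $\mathbf M$ are exact and have unit cost. Suppose that, for every $\delta\in\,]0,1]$, an operator $\mathbf F_\delta$ of cost $\delta^{-\gamma}$ is available such that $\mathbf F_\delta-\mathbf F$ is $\chi\delta$-Lipschitzian and $\|\mathbf F_\delta\mathbf w_0-\mathbf F\mathbf w_0\|\le\chi D\delta$. Then an $\varepsilon$-solution can be computed deterministically at cost at most*
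$$C\varepsilon^{-1}\ \ (\gamma<1),\qquad C\varepsilon^{-1}\Lambda^2\ \ (\gamma=1),\qquad C\varepsilon^{-\gamma}\ \ (\gamma>1).$$

(b) *Suppose that, at cost $\delta^{-\gamma}$, the resolvents of $\mathbf A$ and $\mathbf B$ can be evaluated with arbitrary errors of norm at most $D\delta$, and the operators $\mathbf C,\mathbf S,\mathbf L,\mathbf L^*$ with arbitrary errors of norm at most $\chi D\delta$. Then a point within $D\varepsilon$ of an $\varepsilon$-solution can be computed deterministically at cost at most*
$$\varepsilon^{-\max\{1+\gamma/2,\ \gamma\}-o(1)}.$$

(c) *In neither (a) nor (b) can the exponent be lowered, even by a randomized method.*

*Proof.* (a): The operator $\mathbf F$ is monotone and $\chi$-Lipschitzian. Apply Theorem 3.1(a),(b) with $\theta=1$ to $(\chi D)^{-1}\mathbf M(\mathbf w_0+D\,\cdot)$ and $(\chi D)^{-1}\mathbf F(\mathbf w_0+D\,\cdot)$.

(b): Set $\tau:=1/(2\chi)$. The exact iteration of [5] with constant steps is $\mathbf R(\mathbf x,\mathbf v):=(\mathbf p,\mathbf q)$, where
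$$\mathbf p:=J_{\tau\mathbf A}\big(\mathbf x-\tau(\mathbf L^*\mathbf v+\mathbf{Cx}-\mathbf z)\big),\qquad\mathbf q:=J_{\tau\mathbf B}\big(\mathbf v+\tau(\mathbf L(2\mathbf p-\mathbf x)-\mathbf{Sv}-\mathbf r)\big).$$
Set $\mathbf Q(\mathbf x,\mathbf v):=(\mathbf{Cx},\mathbf{Sv})$ and $\mathbf V(\mathbf x,\mathbf v):=(\mathbf x/\tau-\mathbf L^*\mathbf v,\ \mathbf v/\tau-\mathbf{Lx})$. Then $\chi\,\mathrm{Id}\preccurlyeq\mathbf V\preccurlyeq3\chi\,\mathrm{Id}$, and
$$\mathbf V(\mathbf w-\mathbf{Rw})+\mathbf{QRw}-\mathbf{Qw}\in(\mathbf M+\mathbf F)\mathbf{Rw}. \tag{19}$$
In other words, $\mathbf R=J_{\mathbf V^{-1}(\mathbf M+\mathbf F-\mathbf Q)}\circ(\mathrm{Id}-\mathbf V^{-1}\mathbf Q)$.

The operator $\mathbf M+\mathbf F-\mathbf Q$ is maximally monotone, $\mathbf Q$ is $\beta$-cocoercive, and $\|\mathbf V^{-1}\|\le\beta$. Hence both factors are nonexpansive for the scalar product $\chi^{-1}\langle\mathbf V\cdot\mid\cdot\rangle$ [5, Lemmas 2.2 and 2.3]. For this scalar product, $\frac12(\mathrm{Id}-\mathbf R)$ is monotone and $1$-Lipschitzian, and it has a zero within $\sqrt3D$ of $\mathbf w_0$.

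The inexact evaluations give $\mathbf p$ within $2D\delta$ and $\mathbf q$ within $4D\delta$. After translating by $\mathbf w_0$ and scaling by $\sqrt3D$, we are therefore in Problem 2.1 with $M=0$ and $\theta=0$, up to a constant factor in the cost. Theorem 3.1, applied with accuracy $\varepsilon/14$, and Remark 3.1(b) yield $\mathbf w$ with $\|\mathbf w-\mathbf{Rw}\|\le D\varepsilon/4$. The vector on the left of (19) has norm at most $4\chi\|\mathbf w-\mathbf{Rw}\|$, so $\mathbf{Rw}$ is an $\varepsilon$-solution.

(c): Take one primal space $\ell^2$. Let $\mathbf C$ range over the operators in Theorem 4.1, and let all other operators and vectors be zero, with $\beta=\chi=D=1$. An output as in (a) or (b) satisfies $\|\mathbf{Cx}\|\le2\varepsilon$. Theorem 4.1(b) applies with $\theta=1$ and $\theta=0$, respectively. $\square$

**Remark 5.1** Hypothesis (a) covers the approximations of [5, Algorithm 3.1(b),(c)], with $\mathbf w_0$ taken to be the point at which they are exact. For $\gamma=1$, tolerances with a bounded sum cost at least of the order of $\varepsilon^{-2}$. The optimal exponent is $3/2$ for arbitrary errors and $1$ for Lipschitzian approximations. The two kinds of errors, which enter the convergence theorem of [5] through the same summability requirement, thus have different complexities.

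## 6 Conclusions

We have determined the optimal cost exponent for Lipschitzian monotone inclusions with inexact evaluations, and we have shown that tolerances with a bounded sum never attain it. The bounds match up to a constant factor when $\gamma<\theta$, when $\theta=1<\gamma$, and, for randomized methods, when $\theta<\gamma<2$. The sharp lower-order factors in the other cases remain open. In particular, we do not know whether the factor in Theorem 3.1(d) can be made polylogarithmic without randomization when $\theta<1$.
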